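# From SURE to the Stein Effect: When Tuned Low-Rank and Group-Sparse Estimators Dominate Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when singular value thresholding and the group Lasso, tuned by minimizing Stein's unbiased risk estimate (SURE) over all thresholds, have smaller risk than maximum likelihood at every parameter value. In all sufficiently large dimensions, this happens if and only if the kinks of the penalty have codimension at least four. For real $m\times r$ matrices the condition is $|m-r|\ge3$, and for complex matrices it is $m\ne r$. For the group Lasso, every group must have at least four members. If the codimension is $a+1\ge 4$, the tuned estimator retains, in the worst case, a fraction $1-2/a+o(1)$ of the risk reduction achieved by the best fixed threshold. There is no additive remainder. The dominance carries over to $n$-fold cross-validation (CV) in correctly specified parametric models.

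The tuned estimator jumps whenever two local minima of SURE change order. We control these jumps by showing that (i) the fitted shrinkage is bounded in terms of the estimated risk reduction, and (ii) the error of SURE is a partial sum of scores, once the data are parametrized by the logarithms of their spectral gaps.

## 1 Introduction

**Background.** For the usual penalties, a small enough amount of regularization lowers risk. How small depends on the unknown parameter, so the amount has to be estimated, typically by CV or SURE. Estimating it has a cost. A user would like to know that this cost never exceeds the benefit, so that the tuned estimator is better than the unregularized one whatever the truth may be.

Adusumilli, Kasy and Wilson (2026), henceforth AKW, reduce this question to the normal means model. Under local asymptotics, they show that CV-tuned Ridge and Lasso estimators behave like their SURE-tuned counterparts in that model. Pointing to James and Stein (1961), they suggest that uniform improvement over the maximum likelihood estimator (MLE) extends to penalized estimators tuned by CV. Their theorem identifies the limiting risk function, but their comparison of this function with the risk of the MLE is numerical.

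**Risk reductions.** Let $\Gamma(\theta)$ be the amount by which the best fixed penalty level lowers risk at the parameter $\theta$. This amount is positive, but it tends to zero as $\theta$ moves far from the kinks of the penalty. An oracle inequality with a fixed additive remainder therefore cannot establish dominance, however small the remainder is. We need to bound the cost of tuning by a *fraction* of the benefit, uniformly in $\theta$.

**Main result.** We prove such a bound for the nuclear norm and the group Lasso, the standard penalties for low rank and group sparsity. Let $p$ be the number of parameters, and let $a+1$ be the codimension of the set where the penalty is not differentiable. For $a\ge3$ and large $p$, the tuned estimator lowers the risk of the MLE by at least
$$\big(1-2/a-o(1)\big)\,\Gamma(\theta)\qquad\text{for every }\theta,$$
where $o(1)\to0$ as $p\to\infty$, uniformly in $\theta$. The constant $1-2/a$ cannot be improved. For $a\le2$, dominance fails in every dimension. Thus, for large $r$, SURE-tuned singular value thresholding is minimax for real $(r+3)\times r$ matrices, and is not minimax for real $(r+2)\times r$ matrices.

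**Key steps.** First, we show that SURE never selects a large amount of shrinkage unless it also reports a large gain. This is a deterministic property of the two penalties. It implies that, away from the kinks, the tuned threshold is a smooth function of the data. There, integration by parts gives the constant $2/a$.

Second, near the kinks, SURE has many local minima and the tuned estimator is discontinuous. We do not locate the discontinuities. We bound the error of SURE at all competing thresholds at once, in a form that remains valid on events of arbitrarily small probability. Where SURE reports a gain $G$, the cost is of order at most $\sqrt G\log(2+G)$.

Third, this cost matters only where $G$ is moderate and the data are close to a kink. A Hardy-type inequality shows that the probability of this event is small relative to the expected gain.

Our results have three limitations. The dimension from which dominance is guaranteed is not explicit, and the proof would give a very large value. We require the information equality, which cannot simply be dropped (Proposition 1). Finally, for a general information matrix the results concern the thresholded MLE. They cover the penalized MLE when that matrix is a multiple of the identity.

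**Literature.** Minimax estimators of a mean matrix go back to Efron and Morris (1972), whose estimator dominates the MLE when $m-r\ge2$; see also Tsukuma (2008) and Matsuda and Komaki (2015). Zhou and Hwang (2005) construct minimax thresholding rules for vectors. Hansen (2016a) transfers James–Stein dominance to parametric models. These estimators are designed for the purpose, and are not obtained by minimizing a multimodal criterion. Hansen (2016b) documents that the Lasso can do worse than least squares.

Candès, Sing-Long and Trzasko (2013) develop SURE tuning for singular value thresholding of real and complex matrices. Yuan and Lin (2006) propose a $C_p$ criterion for the group Lasso. Donoho and Gavish (2014) compute the worst-case risk of the best fixed threshold under a rank constraint, and Yang, Wang and Yang (2026) apply SURE to smoothed hard thresholding. Guarantees for data-driven tuning usually involve additive remainders or asymptotic ratios of risks (Kneip, 1994; Donoho and Johnstone, 1995; Cai and Zhou, 2009; Abadie and Kasy, 2019; Bellec and Zhang, 2021). Dæhlen, Hjort and Hobæk Haff (2026) derive limit laws for smooth tuning problems. We know of no earlier dominance theorem for the SURE-tuned or CV-tuned estimators studied here.

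The cost that we bound is the excess optimism of Tibshirani and Rosset (2019). Mikkelsen and Hansen (2018) express the contribution of jumps as a surface integral. Our Lemma 2 is a weighted, one-directional relative of the second-order Stein formula of Bellec and Zhang (2021), and we combine it with the dyadic decomposition of Rademacher and Menshov. Lemma 4 uses a truncation of the Efron–Morris vector field, and the sign argument behind positive-part estimators (Baranchik, 1964). Our expansion of CV follows AKW and Wilson, Kasy and Mackey (2020).

**Roadmap.** Section 2 gives definitions and assumptions. Section 3 states the results, outlines the argument, and lists the lemmas. Section 4 gives examples, and Section 5 concludes. Appendices A to C prove dominance, Appendix D proves the converse, and Appendix E treats CV.

## 2 Setup

The parameter lies in a real Euclidean space $V$ of dimension $p$. Matrices carry the real Frobenius inner product. For a positive definite operator $H$, write $\langle x,y\rangle_H=\langle x,Hy\rangle$. In the limit experiment we observe $Y\sim N(\theta,H^{-1})$ and incur the loss $\|\hat\theta-\theta\|_H^2$. The MLE $Y$ is minimax, with constant risk $p$.

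### 2.1 Definitions

**Definition 1 (Penalties).** We consider three cases, with $m\ge r$ for matrices.

| $V$ | Penalty $\pi$ | $\nu$ | $a_i$ | $c_i$ |
|---|---|---|---|---|
| $r$ groups of sizes $k_1,\dots,k_r$ | $\sum_i\sqrt{k_i}\,\lVert\theta_i\rVert$ | $0$ | $k_i-1$ | $k_i$ |
| real $m\times r$ matrices | nuclear norm | $1$ | $m-r$ | $1$ |
| complex $m\times r$ matrices | nuclear norm | $2$ | $2(m-r)+1$ | $1$ |

Put $a=\min_i a_i$ and $\bar c=\sum_i c_i$. In each case, the set where $\pi$ is not differentiable has codimension $a+1$.

**Polar coordinates.** Almost every $y\in V$ has a unique expansion
$$y=\sum_{i=1}^r\sigma_iE_i,\qquad 0=\sigma_0<\sigma_1<\dots<\sigma_r.$$
We call such $y$ *generic*. For matrices, this is the singular value decomposition, with $E_i=u_iv_i^*$. For groups, $\sigma_i=\|y_i\|/\sqrt{k_i}$ and $E_i=y_i/\sigma_i$, after relabeling the groups in increasing order of $\sigma_i$.

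The $E_i$ are orthogonal, with $\|E_i\|^2=c_i$. We call $(E_1,\dots,E_r)$ the *frame*. Given the frame, we identify $f\in\mathbb R^r$ with $\sum_i f_iE_i$, so that $\|f\|^2=\sum_i c_if_i^2$.

Let $\alpha$ range over the linear forms $\sigma_i$, with multiplicity $d_\alpha=a_i$, and $\sigma_j\pm\sigma_i$ for $i<j$, with multiplicity $d_\alpha=\nu$. Lebesgue measure on $V$ factors as
$$dy=\prod_\alpha\alpha(\sigma)^{d_\alpha}\,d\sigma\;\mu(dE),\tag{1}$$
where $\mu$ is a finite measure on frames, invariant under each sign change $E_i\mapsto-E_i$. For groups this is the usual polar formula. For matrices it is the Jacobian of the singular value decomposition (Edelman and Rao, 2005).

A vector field with coordinates $h_i=h(\sigma_i)$ moves $\sigma$ and fixes the frame. By (1), its divergence is
$$\sum_i h'(\sigma_i)+\sum_\alpha d_\alpha\frac{\alpha(h)}{\alpha(\sigma)}
=\sum_i\Big[h'(\sigma_i)+\frac{a_ih_i}{\sigma_i}\Big]+2\nu\sum_{i<j}\frac{\sigma_jh_j-\sigma_ih_i}{\sigma_j^2-\sigma_i^2},\tag{2}$$
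in agreement with Candès et al. (2013).

**Definition 2 (Thresholded estimators).** For $\lambda\ge0$, let
$$\Pi_\lambda(y)=\sum_i\min(\sigma_i,\lambda)E_i,\qquad
\hat\theta^\lambda=Y-\Pi_\lambda(Y)=\operatorname*{argmin}_\theta\Big[\tfrac12\|\theta-Y\|^2+\lambda\pi(\theta)\Big].$$

The map $\Pi_\lambda$ is the projection onto a ball of the dual norm. Hence $\Pi_\lambda$ and $\mathrm{id}-\Pi_\lambda$ are both 1-Lipschitz.

**Definition 3 (Estimator of risk).** With $f^\lambda=\Pi_\lambda(Y)$ and $N(\lambda)=\#\{i\ge1:\sigma_i\le\lambda\}$, let
$$\begin{aligned}
T(\lambda)&=N(\lambda)+\sum_\alpha d_\alpha\,\alpha(f^\lambda)/\alpha(\sigma)&&\text{Divergence of }\Pi_\lambda\\
Q(\lambda)&=\|f^\lambda\|_H^2-2T(\lambda)&&\text{SURE minus }p\\
G&=-\min_{\lambda\ge0} Q(\lambda)&&\text{Estimated gain.}
\end{aligned}$$

Stein's (1981) identity states that $\mathbb E\langle Y-\theta,v(Y)\rangle_H=\mathbb E\operatorname{div}v(Y)$ for Lipschitz $v$. So $\hat\theta^\lambda$ has risk $p+\mathbb EQ(\lambda)$.

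The function $Q$ is right-continuous, jumps down by 2 at each $\sigma_i$, and is constant on $[\sigma_r,\infty)$. Between jumps it is a strictly convex quadratic. It therefore has a finite, nonempty set of minimizers in $[0,\sigma_r]$. Also $0\le T\le p$, so $0\le G\le2p$.

**Definition 4 (Tuned estimators and risk functions).** Let $\kappa$ bound the condition number of $H$. Let $\mathcal C(Y)$ consist of

- the minimizers of $Q$ in $[0,\sigma_r]$, and
- the points $\sigma_j$, $j\ge1$, with $Q(\sigma_j)\le-G+2(\sqrt\kappa-1)$.

A *tuning rule* is a measurable choice $\hat\lambda\in\mathcal C(Y)$. It is *exact* if it always minimizes $Q$. Define
$$R(\theta)=\mathbb E\|\hat\theta^{\hat\lambda}-\theta\|_H^2,\qquad
\Gamma(\theta)=p-\inf_{\lambda\ge0}\mathbb E\|\hat\theta^\lambda-\theta\|_H^2.$$

Exact rules give the usual SURE-tuned estimator. The tolerance at the jumps is included to cover the limits of CV, and it vanishes when $\kappa=1$. Note that $\Gamma(\theta)=\sup_\lambda\mathbb E[-Q(\lambda)]\le\mathbb EG$.

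**Definition 5 (Estimators tuned by CV).** Given a loss $l(\beta,z)$ and a sample $Z_n^1,\dots,Z_n^n$, put $l_i(\theta)=l(\theta/\sqrt n,Z_n^i)$ and $L_n=\sum_i l_i$. Let $\hat\theta_n$ minimize $L_n$. The regularized estimator is either
$$\begin{aligned}
\hat\theta_n^\lambda&=\hat\theta_n-\Pi_\lambda(\hat\theta_n)&&\text{Thresholded, for any }H,\text{ or}\\
\hat\theta_n^\lambda&=\operatorname*{argmin}_\theta\,[L_n(\theta)+\lambda\pi(\theta)]&&\text{Penalized, for }H=I.
\end{aligned}$$
Define $\hat\theta_n^{\lambda,-i}$ in the same way from $L_n-l_i$, and let $CV_n(\lambda)=\sum_i l_i(\hat\theta_n^{\lambda,-i})$. Let $\lambda_n^*$ minimize $CV_n$ over $[0,\infty)$, up to $o_p(1)$, and put $\hat\theta_n^*=\hat\theta_n^{\lambda_n^*}$.

### 2.2 Assumptions

**Assumption 1 (Normalization).** $I\preceq H\preceq\kappa I$.

Multiplying the parameter by a scalar only relabels the thresholds. This assumption thus restricts nothing beyond the condition number. Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change between occurrences.

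The next assumption is used only for the results on CV.

**Assumption 2 (Sequence of experiments).**

1. For each $n$, the $Z_n^i$ are i.i.d., and $\theta_0/\sqrt n$ minimizes $\mathbb E\,l(\beta,Z_n^i)$.
2. The loss is convex in $\beta$, and twice differentiable on a fixed ball around $0$.
3. The score $X_i=-\nabla l(\theta_0/\sqrt n,Z_n^i)$, the Hessian $\nabla^2l(0,Z_n^i)$, and the Lipschitz constant of $\nabla^2l(\cdot,Z_n^i)$ on that ball have fourth moments bounded in $n$.
4. $\mathbb E\nabla^2l(0,Z_n^i)\to H$ and $\operatorname{Var}(X_i)\to H$.

Item 4 is the information equality. Proportionality of the two limits suffices, because rescaling the loss does not change the tuned estimator.

We measure out-of-sample loss by $\ell_n(\theta)=2\,\mathbb E[L_n(\theta)-L_n(\theta_0)]$. By Taylor expansion, $\ell_n(\theta)\to\|\theta-\theta_0\|_H^2$ locally uniformly. For the unregularized estimator, $\ell_n(\hat\theta_n)$ converges in distribution to $\chi^2_p$, which has mean $p$.

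## 3 Main result and intermediate lemmas

**Theorem 1 (Dominance).** There are constants $C$ and $p_0$, depending only on $\kappa$, with the following property. If $a\ge3$ and $p\ge p_0$, then every tuning rule satisfies
$$p-R(\theta)\;\ge\;\Big(1-\frac2a-\frac{C\log p}{p^{1/20}}\Big)\Gamma(\theta)\;>\;0\qquad\text{for all }\theta\in V.$$

Both the threshold and the constant are sharp.

**Theorem 2 (Converse).** The following hold in every dimension and for every $H$.

1. If $a\le2$, there is a $\theta$ at which every exact rule has $R(\theta)>p$.
2. If $a\ge3$, every exact rule has $\inf_\theta\,(p-R(\theta))/\Gamma(\theta)\le1-2/a$.

**Corollary 1 (Minimaxity).** Let $p\ge p_0$. The SURE-tuned estimator is minimax if and only if

- $m-r\ge3$, for real matrices;
- $m>r$, for complex matrices;
- $\min_i k_i\ge4$, for groups.

In these cases its risk is strictly below that of the MLE at every parameter value.

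**Corollary 2 (Cross-validation).** Let Assumption 2 hold.

1. If $a\ge3$ and $p\ge p_0$, then for all $\theta_0$ and $M<\infty$,
$$\limsup_{n\to\infty}\mathbb E\min\{\ell_n(\hat\theta_n^*),M\}\le p-\Big(1-\frac2a-\frac{C\log p}{p^{1/20}}\Big)\Gamma(\theta_0)<p.$$
2. If $a\le2$ and $H=I$, there are $\theta_0$ and $M$ for which the corresponding limit inferior exceeds $p$.

### 3.1 Outline of proof

**The cost of tuning.** Let
$$W=T(\hat\lambda)-\langle Y-\theta,f^{\hat\lambda}\rangle_H.$$
Expanding the loss gives
$$p-R(\theta)=\mathbb E[-Q(\hat\lambda)]-2\,\mathbb EW.\tag{3}$$
For a fixed threshold, $W$ would have mean zero. We have to show that, with tuning, its mean is at most about $\mathbb EG/a$.

**Away from the kinks.** For $\lambda<\sigma_1$,
$$Q(\lambda)=\rho\lambda^2-2D\lambda,\qquad
\rho=\Big\|\sum_iE_i\Big\|_H^2,\qquad
D=\sum_i\frac{a_i}{\sigma_i}+\sum_{i<j}\frac{2\nu}{\sigma_i+\sigma_j}.\tag{4}$$
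Here $D$ is the Laplacian of the penalty, and $\rho\in[\bar c,\kappa\bar c]$ depends only on the frame. If the minimum lies in this range, then $\hat\lambda=D/\rho$ and $G=D^2/\rho$. Integration by parts turns $W$ into $-\rho^{-1}\sum_i\partial D/\partial\sigma_i$, which is at most $G/a$.

**Near the kinks.** Let $g_l=\sigma_l-\sigma_{l-1}$ and $z_l=\log g_l$, so that $z$ ranges over all of $\mathbb R^r$. Put $v_l=g_l\sum_{i\ge l}E_i$. For a nonempty set $I\subset\{1,\dots,r\}$, write
$$v_I=\sum_{l\in I}v_l,\qquad \partial_I=\sum_{l\in I}\frac{\partial}{\partial z_l},\qquad q_{\alpha I}=\frac{\alpha(v_I)}{\alpha(\sigma)}.$$
Each $\alpha(\sigma)$ is a nonnegative combination of the gaps, so $q_{\alpha I}\in[0,1]$.

By (1), the density $\varphi(z)$ of $z$ given the frame is proportional to
$$\prod_l g_l\,\prod_\alpha\alpha(\sigma)^{d_\alpha}\,\exp\big(-\tfrac12\|Y-\theta\|_H^2\big).$$
Since $\partial_IY=v_I$, its score in the direction $\partial_I$ is
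$$\xi_I=\partial_I\log\varphi=|I|+\sum_\alpha d_\alpha q_{\alpha I}-\langle Y-\theta,v_I\rangle_H.$$
Write $\hat\lambda=\sigma_N+u\,g_{N+1}$ with $N=N(\hat\lambda)$ and $0\le u<1$. Then $f^{\hat\lambda}=\sum_{l\le N}v_l+u\,v_{N+1}$, and therefore
$$W=\sum_{l\le N}\xi_l+u\,(\xi_{N+1}-1).\tag{5}$$
Terms involving $u$ are omitted if $N=r$. The error of SURE is thus a stopped sum of scores. A maximal inequality bounds it regardless of how $N$ and $u$ depend on the data.

### 3.2 Intermediate lemmas

**Lemma 1 (Shape of SURE).** Let $a\ge1$. There is $C_0\ge1$, depending only on $\kappa$, such that the following hold for generic $Y$.

1. Every $\lambda\in\mathcal C(Y)$ satisfies $\|f^\lambda\|^2+T(\lambda)\le C_0G$.
2. $G\ge\kappa^{-1}\min\{D^2/\bar c,\ \sigma_1D\}>0$. In particular, $G\ge a/C$ on the event
$$A=\{\bar c\,\sigma_1^2\le16C_0G\}.$$
3. Given the frame, $\log G$ is $C$-Lipschitz in $z$ for the supremum norm.

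**Lemma 2 (Weighted information inequality).** Let $\omega$ be bounded and, given the frame, Lipschitz in $z$. Put $U_I=|I|+\sum_\alpha d_\alpha q_{\alpha I}^2+\|v_I\|_H^2$. Then
$$\mathbb E[\omega^2\xi_I^2]\le4\,\mathbb E[\omega^2U_I]+8\,\mathbb E[(\partial_I\omega)^2].$$

The integrands on the right do not involve $\theta$. This is what allows us to localize to rare events.

**Lemma 3 (Cost of tuning).** If $a\ge1$, every tuning rule satisfies
$$p-R(\theta)\ge\Big(1-\frac2a\Big)\mathbb EG-C\,\mathbb E\big[\sqrt G\log(2+G)\,\mathbf 1_A\big].$$

**Lemma 4 (Small singular values).** Let $a\ge2$, $t>0$ and $\tau=\bar c\,t^2$. If $\tau\ge1$ and $t\tau\le1/(3\kappa^2)$, then
$$\mathbb P(\sigma_1\le t)\le6\kappa^2\,t\tau\,\mathbb EG.$$

**Lemma 5 (Limits of CV).** Under Assumption 2, the pair $(\hat\theta_n,\hat\theta_n^*)$ is tight. Each of its subsequential limits in distribution has the form $(Y,\,Y-\Pi_\lambda(Y))$, where $Y\sim N(\theta_0,H^{-1})$ and $\lambda\in\mathcal C(Y)$ almost surely.

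**Discussion of assumptions.** The specific form of the penalty matters most in Lemma 1, which is where the weights $\sqrt{k_i}$ are needed.

Some lower bound on $p$ appears necessary. For $r=1$, $a=3$ and $H=I$, a rough quadrature of formula (12) below gives a risk of about $4.04$ at $\|\theta\|=3.25$, against $p=4$. None of our results relies on this calculation.

The information equality is needed for a threshold that does not grow with the dimension. Suppose that the loss is $\|\hat\theta-\theta\|^2$ but $Y\sim N(\theta,\Sigma)$. As in AKW, SURE then uses $\operatorname{trace}(\Sigma\nabla\Pi_\lambda)$ in place of $T(\lambda)$.

**Proposition 1 (Misspecification).** Consider real matrices with $r\ge2$, and let $0<\varepsilon<1$. If $1\le a<2+2\varepsilon\sqrt{r-1}$, there are $\theta$ and $\Sigma$, with $\|\Sigma-I\|_{\mathrm{op}}=\varepsilon$, at which the SURE-tuned estimator has larger risk than $Y$.

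## 4 Examples

**Matrix denoising.** With $H=I$ and matrix data, the limit experiment is the model of Candès et al. (2013). Theorems 1 and 2 are finite-sample statements about their estimator.

**Matrix completion.** Suppose that each observation is a uniformly chosen entry of the matrix $\beta$, plus independent centered noise from a fixed nondegenerate distribution with a finite fourth moment. For squared error loss, the Hessian is bounded and does not depend on $\beta$. Its mean and the variance of the score are both multiples of the identity. Corollary 2 thus applies to nuclear-norm penalized least squares, without knowledge of the noise variance.

**Linear networks.** The same holds for multivariate regression with bounded isotropic regressors and independent isotropic errors with finite fourth moments. The nuclear norm of $\beta$ is the minimum of $\frac12(\|B_1\|^2+\|B_2\|^2)$ over factorizations $\beta=B_2B_1$ with inner dimension at least $r$ (Srebro, Rennie and Jaakkola, 2005). Corollary 2 therefore covers globally optimized two-layer linear networks with cross-validated weight decay.

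**Grouped regressors.** For correctly specified logistic regression with bounded regressors, all derivatives of the loss are bounded, and the information equality holds. Corollary 2 applies to the group-thresholded MLE. The regressors may be correlated within and across groups, and $\kappa$ is the condition number of their second moment matrix.

## 5 Conclusion

For the nuclear norm and the group Lasso in large dimensions, one number decides whether tuning preserves the Stein effect: the codimension of the kinks of the penalty.

For *practitioners*, the result shows that a standard procedure can select a rank or a set of groups and still improve on the MLE when the truth has no such structure. It also shows that a large number of parameters does not guarantee this. A single small group is enough to destroy dominance.

For *theorists*, the proof gives a way to establish minimaxity of a discontinuous estimator without computing its jumps.

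Three problems remain open. The first is to classify the finitely many cases with $p<p_0$. The second is to treat the penalized estimator when $H$ is not a multiple of the identity. The third is to decide whether $a$ of order $\sqrt r$, which Proposition 1 shows to be necessary under misspecification, is also sufficient.

## A Characterizing SURE: Proof of Lemma 1

Write $F(\lambda)=\|f^\lambda\|^2$. This function is nondecreasing, and $F(\sigma_1)=\bar c\,\sigma_1^2$. The definition of $G$ gives
$$T(\lambda)\le\tfrac12\big(G+\kappa F(\lambda)\big)\qquad\text{for all }\lambda\ge0.\tag{6}$$

**A concave proxy for the divergence.** Let $f=f^\lambda$ and $i<j$. Since $f_i\le f_j$ and $f_i/\sigma_i\ge f_j/\sigma_j$,
$$\frac{f_j}{\sigma_j}\le\frac{f_j+f_i}{\sigma_j+\sigma_i}+\frac{f_j-f_i}{\sigma_j-\sigma_i}
=2\,\frac{\sigma_jf_j-\sigma_if_i}{\sigma_j^2-\sigma_i^2}\le2\,\frac{f_j}{\sigma_j}.$$
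Moreover $N(\lambda)\le\sum_j a_jf_j/\sigma_j$. With $b_j=a_j+\nu(j-1)$, we obtain
$$S(\lambda)\le T(\lambda)\le2S(\lambda),\qquad S(\lambda)=\sum_j b_j\min(1,\lambda/\sigma_j).$$
The function $S$ is concave, with $S(0)=0$.

**Item 1.** Let $k$ be the smallest index with $\sum_{j\le k}c_j\ge\bar c/2$. Then
$$\sum_{j\ge k}c_j\ge\frac{\bar c}2,\qquad \sum_{j\le k}b_j\ge\frac14\sum_{j\le r}b_j.$$
The first inequality holds by minimality of $k$. For groups, the second follows from $c_j/2\le b_j\le c_j$. For matrices, it follows from $k\ge r/2$ and $\sum_{j\le k}b_j=(a-\nu/2)k+\nu k^2/2$, where $a\ge\nu/2$.

Fix $\lambda\in\mathcal C(Y)$. Either $Q(\lambda)\le0$, or $Q(\lambda)\le2(\sqrt\kappa-1)$ and $T(\lambda)\ge1$. In both cases
$$F(\lambda)\le Q(\lambda)+2T(\lambda)\le2\sqrt\kappa\,T(\lambda)\le4\sqrt\kappa\,S(\lambda).$$
Put $\lambda'=\min(\lambda,\sigma_k)$. The two properties of $k$ give $\bar c\lambda'^2\le2F(\lambda)$ and $S(\lambda')\ge S(\lambda)/4$. For $0\le s\le1$, concavity of $S$ now yields
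$$G\ge-Q(s\lambda')\ge2sS(\lambda')-\kappa s^2\bar c\lambda'^2\ge\big(\tfrac12s-8\kappa^{3/2}s^2\big)S(\lambda).$$
Taking $s=1/(32\kappa^{3/2})$ gives $S(\lambda)\le128\kappa^{3/2}G$. This bounds both $F(\lambda)$ and $T(\lambda)$.

**Item 2.** For $\lambda\le\sigma_1$ we have $-Q(\lambda)\ge2D\lambda-\kappa\bar c\lambda^2$. The choice $\lambda=\min\{\sigma_1,D/(\kappa\bar c)\}$ gives $G\ge D\lambda$, which implies the first claim. Since $D\ge a/\sigma_1$, on $A$ we get $\kappa G\ge\min\{a^2/(16C_0G),\,a\}$. Hence $G\ge a/C$ there.

**Item 3.** Let $\|z'-z\|_\infty=\epsilon\le1$, and let primes denote quantities at $z'$. Write a minimizer of $Q$ as $\lambda=\sigma_N+ug_{N+1}$ with $0\le u<1$, and put $\lambda'=\sigma'_N+ug'_{N+1}$.

The coordinates of $f^\lambda$, and the numbers $\alpha(f^\lambda)$ and $\alpha(\sigma)$, are nonnegative combinations of the gaps. In passing from $(z,\lambda)$ to $(z',\lambda')$, each is therefore multiplied by a factor in $[e^{-\epsilon},e^\epsilon]$. Thus $T'(\lambda')\ge e^{-2\epsilon}T(\lambda)$, and $f^\lambda$ moves by at most $(e^\epsilon-1)\|f^\lambda\|$. By item 1,
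$$G'\ge G-C\epsilon\big(T(\lambda)+F(\lambda)\big)\ge(1-C\epsilon)G.$$
The same holds with $z$ and $z'$ exchanged. Subdividing the segment between any two points gives the Lipschitz bound. ∎

## B Bounding the cost of tuning

We condition on the frame and integrate by parts along lines in the direction $\partial_I$. At one end of such a line, $\varphi$ vanishes because of the factor $\prod_{l\in I}g_l$. At the other end it has Gaussian decay in $\sigma$. The scores are bounded by polynomials in $\sigma$. So there are no boundary terms, and the scores have finite moments.

### B.1 Proof of Lemma 2

We have $\partial_IY=\partial_Iv_I=v_I$ and $\partial_Iq_{\alpha I}=q_{\alpha I}-q_{\alpha I}^2$. Hence $\partial_I\xi_I=\xi_I-U_I$, and
$$\mathbb E[\omega^2\xi_I^2]=-\mathbb E[\partial_I(\omega^2\xi_I)]
=\mathbb E\big[\omega^2U_I-\omega^2\xi_I-2\omega\xi_I\,\partial_I\omega\big].$$
Now use
$$|\omega^2\xi_I|\le\tfrac14\omega^2\xi_I^2+\omega^2,\qquad
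|2\omega\xi_I\partial_I\omega|\le\tfrac14\omega^2\xi_I^2+4(\partial_I\omega)^2,$$
together with $U_I\ge1$, and rearrange. ∎

### B.2 Proof of Lemma 3

**Step 0 (Cutoffs).** Let $\psi(x)=\min\{1,(2-x)_+\}$. If $\log h$ is $C$-Lipschitz in $z$ for the supremum norm, then $\psi(h)$ and $\min(1,h)$ are $C$-Lipschitz, with a new constant $C$. Their derivatives $\partial_I$ are then bounded by $C$, whatever the size of $I$.

This applies to $G$, by Lemma 1. It also applies to $g_l$, $\sigma_1$, $D$ and $F(\sigma_l)$ for $l\ge1$, and to constant multiples and ratios of these quantities. Recall that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

Put
$$\eta=1-\psi\big(\bar c\,\sigma_1^2/(C_0G)\big).$$
We bound $\mathbb E[\eta W]$ and $\mathbb E[(1-\eta)W]$ separately.

**Step 1 (Away from the kinks).** If $\eta>0$, then $F(\sigma_1)>C_0G\ge F(\hat\lambda)$, so $\hat\lambda<\sigma_1$. Then $\hat\lambda$ minimizes $Q$, and (4) gives $\hat\lambda=D/\rho$ and $G=D^2/\rho$. By (5),
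$$\eta W=h\,(\xi_1-1),\qquad h=\frac{\eta D}{\rho\sigma_1}=\eta\min\Big\{1,\frac{D}{\rho\sigma_1}\Big\}.$$
The function $h$ is bounded and Lipschitz in $z$. Since $\partial_1=\sigma_1\sum_i\partial/\partial\sigma_i$,
$$\mathbb E[\eta W]=-\mathbb E[\partial_1h+h]
=-\mathbb E\Big[\frac\eta\rho\sum_i\frac{\partial D}{\partial\sigma_i}\Big]-\mathbb E\Big[\frac{D}{\rho\sigma_1}\,\partial_1\eta\Big].$$
The last integrand vanishes almost everywhere outside $\{0<\eta<1\}\subset A$, and is bounded by $C$ on that set. For the first term, use $(\sigma_i+\sigma_j)^2\ge4\sigma_i\sigma_j$ and $\nu\le2a$:
$$-\sum_i\frac{\partial D}{\partial\sigma_i}
=\sum_i\frac{a_i}{\sigma_i^2}+\sum_{i<j}\frac{4\nu}{(\sigma_i+\sigma_j)^2}
\le\frac1a\Big(\sum_i\frac{a_i}{\sigma_i}\Big)^2\le\frac{D^2}a.$$
Therefore
$$\mathbb E[\eta W]\le\frac1a\,\mathbb EG+C\,\mathbb P(A).\tag{7}$$

**Step 2 (Localization near the kinks).** Put $\bar G=4C_0G$. For $L\in2^{\mathbb Z}$, let
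$$B_L=\{L\le\bar G<2L,\ \bar c\sigma_1^2\le L\},\qquad
B_L'=\{L/2\le\bar G\le4L,\ \bar c\sigma_1^2\le2L\}.$$
The events $B_L$ cover $\{\eta<1\}$. Each $B_L'$ lies in $A$, and each point lies in at most four of them. By Lemma 1, only levels $L\ge1/C$ occur. Fix such a level and define
$$\chi=\psi(L/\bar G)\,\psi(\bar G/(2L))\,\psi(\bar c\sigma_1^2/L).$$
This function equals $1$ on $B_L$ and vanishes outside $B_L'$.

A *dyadic interval* is a subset of $\{1,\dots,r\}$ of the form $\{k2^j+1,\dots,(k+1)2^j\}$. For dyadic $I$ and for $1\le l\le r$, define
$$\omega_I=\chi\,\psi\big(F(\sigma_{\max I})/L\big),\qquad
\tilde\omega_l=\chi\,\psi\big(F(\sigma_{l-1})/L\big)\min\{1,\sqrt L/\|v_l\|\}.$$
All these weights are $C$-Lipschitz, by Step 0.

On $B_L$, Lemma 1 gives $F(\hat\lambda)\le L$ and $N\le T(\hat\lambda)\le L$. Thus $\omega_I=1$ for every dyadic $I\subset\{1,\dots,N\}$. Also $u\|v_{N+1}\|\le\sqrt L$, so $u\le\tilde\omega_{N+1}$. The set $\{1,\dots,N\}$ is a disjoint union of at most $C\log(2+L)$ dyadic intervals. Applying the Cauchy–Schwarz inequality to (5), we get
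$$W^2\le C\log(2+L)\Big[1+\sum_{I\text{ dyadic}}\omega_I^2\xi_I^2+\sum_l\tilde\omega_l^2\xi_l^2\Big]\quad\text{on }B_L.\tag{8}$$

**Step 3 (Summing the variances).** Let $J=\max\{l\ge0:F(\sigma_l)\le2L\}$. On $B_L'$, inequality (6) gives $J\le T(\sigma_J)\le CL$.

Consider disjoint sets $I\subset\{1,\dots,J\}$. The vectors $v_I$ have nonnegative coordinates, and $q_{\alpha I}^2\le q_{\alpha I}$. Hence
$$\sum_I U_I\le T(\sigma_J)+\kappa F(\sigma_J)\le CL\quad\text{on }B_L'.\tag{9}$$

The weight $\omega_I$ and its derivative vanish almost everywhere unless $B_L'$ holds and $I\subset\{1,\dots,J\}$. In that case
$$\omega_I^2U_I+(\partial_I\omega_I)^2\le CU_I.$$
Dyadic intervals of a given length are disjoint, and at most $C\log(2+L)$ lengths fit into $\{1,\dots,J\}$. So Lemma 2 and (9) give
$$\sum_{I\text{ dyadic}}\mathbb E[\omega_I^2\xi_I^2]\le CL\log(2+L)\,\mathbb P(B_L').$$

Similarly, $\tilde\omega_l$ and its derivative vanish almost everywhere unless $B_L'$ holds and $l\le J+1$. The indices $l\le J$ are covered by (9).

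For $l=J+1$, let $s=\min\{1,\sqrt L/\|v_l\|\}$ and $\lambda=\sigma_J+sg_l$. Then $F(\lambda)\le(\sqrt{2L}+\sqrt L)^2$, and so $T(\lambda)\le CL$ by (6). It follows that
$$\tilde\omega_l^2U_l\le1+s\sum_\alpha d_\alpha q_{\alpha l}+\kappa L\le1+T(\lambda)+\kappa L\le CL.$$
By Lemma 2,
$$\sum_l\mathbb E[\tilde\omega_l^2\xi_l^2]\le CL\,\mathbb P(B_L').$$

**Step 4 (Conclusion).** Inserting these bounds into (8) gives
$$\mathbb E[W^2\mathbf 1_{B_L}]\le CL\log^2(2+L)\,\mathbb P(B_L').$$
Since $B_L\subset B_L'$, the Cauchy–Schwarz inequality yields
$$\mathbb E[|W|\mathbf 1_{B_L}]\le C\sqrt L\log(2+L)\,\mathbb P(B_L').$$
Summing over $L$,
$$\mathbb E[(1-\eta)|W|]\le C\,\mathbb E\big[\sqrt G\log(2+G)\mathbf 1_A\big].\tag{10}$$

Finally, $-Q(\hat\lambda)\ge G-2(\sqrt\kappa-1)\mathbf 1_A$, because $\hat\lambda\ge\sigma_1$ implies $A$. Since $G\ge1/C$ on $A$, the probability $\mathbb P(A)$ is also bounded by the right side of (10). Combining (3), (7) and (10) proves the lemma. ∎

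## C Dominance

### C.1 Proof of Lemma 4

The hypotheses imply $t<1$. Define
$$h_1(s)=\begin{cases}s/t^2,&s\le t,\\ 1/s,&t\le s\le1,\\ 1,&s\ge1,\end{cases}
\qquad h(s)=h_1(s)-\frac{\min(s,t)}t.$$
Then $0\le s\,h(s)\le\mathbf 1\{s\le1\}$. Consider the vector field
$$v(y)=\omega\sum_i h(\sigma_i)E_i,\qquad\omega=\min(1,t/\sigma_1).$$
The sum is bounded and equals $\int\Pi_\lambda\,d(-h')(\lambda)$, where $d(-h')$ is a finite signed measure. So $v$ is Lipschitz, and Stein's identity applies.

**Lower bound on the divergence.** The function $s\,h_1(s)$ is nondecreasing, so the pair terms in (2) are nonnegative for $h_1$. Since $a_i\ge2$, the remaining terms are nonnegative too. Keeping only the term $i=1$,
$$\operatorname{div}\sum_i h_1(\sigma_i)E_i\ge t^{-2}\mathbf 1\{\sigma_1\le t\}+\sigma_1^{-2}\mathbf 1\{t<\sigma_1<1\}.$$
The derivative of $\omega$ along $\sum_i h(\sigma_i)E_i$ is at least $-\omega\sigma_1^{-2}\mathbf 1\{t<\sigma_1<1\}$. Hence
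$$\operatorname{div}v\ge t^{-2}\mathbf 1\{\sigma_1\le t\}-\omega T(t)/t.$$

**Upper bound on its mean.** Write
$$\langle Y-\theta,E_i\rangle_H=\sigma_i\|E_i\|_H^2-\gamma_i,\qquad
\gamma_i=\Big\langle\theta-\sum_{j\ne i}\sigma_jE_j,\;E_i\Big\rangle_H.$$
The sign change $E_i\mapsto-E_i$ preserves the measure (1) and reverses $\gamma_i$. It affects the Gaussian density only through the factor $e^{\sigma_i\gamma_i}$. Since $\gamma_i\sinh(\sigma_i\gamma_i)\ge0$, we get $\mathbb E[\omega h(\sigma_i)\gamma_i]\ge0$. Therefore
$$\mathbb E\operatorname{div}v=\mathbb E\langle Y-\theta,v\rangle_H
\le\kappa\,\mathbb E\Big[\omega\sum_{i:\,\sigma_i\le1}c_i\Big]\le\frac{2\kappa}t\,\mathbb E[\omega T(t)].$$
The last step uses $c_i\le2a_i$ and $T(t)\ge\sum_i a_i\min(1,t/\sigma_i)$. Together, the two bounds give
$$\mathbb P(\sigma_1\le t)\le3\kappa t\,\mathbb E[\omega T(t)].\tag{11}$$

**Comparison with the gain.** If $\sigma_1\le t$, then $\omega T(t)\le(G+\kappa\tau)/2$ by (6). If $\sigma_1>t$, then $1/\sigma_1\le D$ and Lemma 1 give
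$$\omega T(t)=t^2D/\sigma_1\le\min\{\tau D^2/\bar c,\ \sigma_1D\}\le\kappa\tau G.$$
Thus (11) implies
$$\mathbb P(\sigma_1\le t)\le3\kappa^2t\tau\big(\mathbb EG+\tfrac12\mathbb P(\sigma_1\le t)\big).$$
Since $3\kappa^2t\tau\le1$, the last term can be moved to the left. ∎

### C.2 Proof of Theorem 1

Let $\mathcal E=\mathbb E[\sqrt G\log(2+G)\mathbf 1_A]$. The function $x^{-1/2}\log(2+x)$ is decreasing, and $G\ge a/C$ on $A$. Hence
$$\mathcal E\le Ca^{-1/2}\log(2+a)\,\mathbb EG.$$

For a second bound, let $x=\bar c^{1/5}$. On $A\cap\{G<x\}$ we have $\sigma_1\le t$, where $t$ is defined by $\tau=\bar c\,t^2=16C_0x$. Here $t\tau=(16C_0)^{3/2}\bar c^{-1/5}$, so Lemma 4 applies once $\bar c\ge C$. Splitting according to whether $G\ge x$,
$$\mathcal E\le\frac{\log(2+x)}{\sqrt x}\,\mathbb EG+\sqrt x\log(2+x)\,\mathbb P(\sigma_1\le t)
\le C\,\bar c^{-1/10}\log(2+\bar c)\,\mathbb EG.$$

In all three cases of Definition 1, $\sqrt{p/2}\le\max(a,\bar c)\le p$. Using the first bound if $a\ge\bar c$, and the second otherwise, we obtain $\mathcal E\le Cp^{-1/20}\log p\cdot\mathbb EG$ for large $p$. By Lemma 3,
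$$p-R(\theta)\ge\big(1-2/a-Cp^{-1/20}\log p\big)\,\mathbb EG.$$
Since $1-2/a\ge1/3$, the coefficient is positive for $p\ge p_0$. We may then replace $\mathbb EG$ by $\Gamma(\theta)\le\mathbb EG$.

Finally, for $0<\lambda\le1$,
$$\Gamma(\theta)\ge2\lambda\,\mathbb E\min(1,1/\sigma_1)-\kappa\bar c\lambda^2,$$
which is positive for small $\lambda$. ∎

## D The converse

### D.1 Proof of Theorem 2

**Step 1 (Reduction to one block).** Choose a subspace $V_0$ of dimension $a+1$ and vectors $E_2^0,\dots,E_r^0$ orthogonal to it, as follows.

- For groups, $V_0$ is a smallest group. The $E_j^0$ lie in the other groups, one in each, with squared norm equal to the group size.
- For matrices, $E_j^0$ is the $j$th diagonal matrix unit. The space $V_0$ consists of the entries of the first column outside rows $2,\dots,r$.

Put $P=\sum_{j\ge2}E_j^0$. For $\vartheta\in V_0$, take
$$\theta=\vartheta+t\sum_{j\ge2}jE_j^0,\qquad Y=\theta+\zeta.$$
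Let $x=\sigma E$ be the projection of $\vartheta+\zeta$ onto $V_0$, where $\|E\|^2$ equals the weight $c_i$ of this block.

As $t\to\infty$ with $\zeta$ fixed, we have $\sigma_j\to\infty$ and $E_j\to E_j^0$ for $j\ge2$, while $\sigma_1E_1\to x$. This is immediate for groups. For matrices, the projections off the leading $r-1$ left and right singular vectors are within $O(1/t)$ of their limits. Applying both to $Y$ gives $\sigma_1E_1$, and the part of $\theta$ proportional to $t$ contributes $O(t\cdot t^{-2})$.

For $r\ge2$, minimizers of $Q$ stay bounded as $t\to\infty$, because $F\le2T\le2p$ at a minimizer. On bounded sets, the continuous part of $Q$ converges uniformly, and the location of its jump converges. Every limit of minimizers therefore minimizes
$$Q_\infty(\lambda)=\begin{cases}\rho\lambda^2-2a\lambda/\sigma,&\lambda<\sigma,\\ \|\sigma E+\lambda P\|_H^2-2(a+1),&\lambda\ge\sigma,\end{cases}
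\qquad\rho=\|E+P\|_H^2.$$
For $r=1$ we have $P=0$ and $Q=Q_\infty$, and no limit is needed.

**Step 2 (The limiting risk).** The minimum of the second branch is $\tilde\rho\sigma^2-2(a+1)$, where $\tilde\rho\in(0,\rho]$ is a continuous function of $E$. If $\rho\sigma^2\le a$, it lies below the first branch. Otherwise, the first branch has minimum $-a^2/(\rho\sigma^2)$, at $\lambda=a/(\rho\sigma)$.

The function $\tilde\rho\sigma^2+a^2/(\rho\sigma^2)$ is convex in $\sigma^2$, and is at most $2a$ when $\rho\sigma^2=a$. So the second branch is selected exactly when $\sigma<\sigma_*(E)$, for a continuous function $\sigma_*$ with $\rho\sigma_*^2>a$. The limiting estimator is unique unless $\sigma=\sigma_*$.

The limit of $f^{\hat\lambda}$ is thus a function of $x$. Its component in $V_0$ is $\sigma E$ for $\sigma<\sigma_*$, and $aE/(\rho\sigma)$ for $\sigma>\sigma_*$. Its other component is a multiple of $P$.

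The excess loss $\|f^{\hat\lambda}\|_H^2-2\langle\zeta,f^{\hat\lambda}\rangle_H$ is dominated by $2p+2\sqrt{2p}\,\|\zeta\|_H$. Hence $R(\theta)-p$ converges to a limit $\Delta(\vartheta)$, uniformly over exact rules.

The variable $\langle\zeta,P\rangle_H$ is independent of $x$, because its covariance with $\langle\zeta,w\rangle$ is $\langle P,w\rangle=0$ for $w\in V_0$. It therefore drops out of the expectation. Let $q(\sigma,E)$ be the density of $x$ in polar coordinates. Integrating by parts along each ray, and including the jump at $\sigma_*$, gives
$$\begin{aligned}
\Delta(\vartheta)={}&\mathbb E\big[(\tilde\rho\sigma^2-2(a+1))\mathbf 1\{\sigma<\sigma_*\}\big]
+a(2-a)\,\mathbb E\Big[\frac{\mathbf 1\{\sigma>\sigma_*\}}{\rho\sigma^2}\Big]\\
&+2\int\Big(\sigma_*-\frac a{\rho\sigma_*}\Big)\,q(\sigma_*,E)\,dE.
\end{aligned}\tag{12}$$
We now take $\vartheta=s\vartheta_0$, with $\vartheta_0\ne0$ fixed, and let $s\to\infty$.

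**Step 3 (The case $a\le2$).** The middle term in (12) is nonnegative. The jump $\sigma_*-a/(\rho\sigma_*)$ is bounded away from zero, by compactness. So it suffices to show that
$$\mathbb P(\sigma<\sigma_*)=o\Big(\int q(\sigma_*,E)\,dE\Big).$$
Up to a factor that depends only on $s$, we have
$$q(\sigma,E)=\sigma^a\,e^{-b(E)\sigma^2+s\sigma k(E)},$$
where $b$ is continuous and $k$ is a nonzero linear form. Omit that factor, and fix $\delta>0$.

On rays with $k(E)\ge\delta$,
$$\int_0^{\sigma_*}q(\sigma,E)\,d\sigma=O\big(q(\sigma_*,E)/(s\delta)\big),$$
uniformly in $E$. The other rays contribute $O(e^{s\delta\max\sigma_*})$ in total. On the other hand, $\int q(\sigma_*,E)\,dE$ grows at least like $e^{s\delta_0}$, for some $\delta_0>0$ that does not depend on $\delta$. Taking $\delta<\delta_0/\max\sigma_*$ proves the claim.

Thus $\Delta(\vartheta)>0$ for large $s$. For such $s$ and large $t$, every exact rule has $R(\theta)>p$.

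**Step 4 (The case $a\ge3$).** Let $\rho_\vartheta$ and $\sigma_\vartheta$ be the values of $\rho$ and $\sigma$ at $x=\vartheta$. The first and last terms in (12) are exponentially small in $s$. Hence
$$-\Delta(\vartheta)\sim\frac{a(a-2)}{\rho_\vartheta\sigma_\vartheta^2}.$$
For the fixed threshold $\lambda=a/(\rho_\vartheta\sigma_\vartheta)$, bounded convergence gives
$$\liminf_{t\to\infty}\Gamma(\theta)\ge-\mathbb EQ_\infty(\lambda)\sim\frac{a^2}{\rho_\vartheta\sigma_\vartheta^2}.$$
The ratio of the two expressions tends to $1-2/a$. ∎

Corollary 1 follows from Theorems 1 and 2, since the minimax risk is $p$.

### D.2 Proof of Proposition 1

Keep the notation of Section D.1. Take a unit vector $e\in V_0$, put $\bar P=P/\sqrt{r-1}$, and let
$$\Sigma=I+\varepsilon\,(e\otimes\bar P+\bar P\otimes e),\qquad\vartheta=se.$$

The Jacobian $\nabla\Pi_\lambda$ is positive semidefinite. It has eigenvalue $\mathbf 1\{\sigma_1\le\lambda\}$ on $E_1=u_1v_1^\top$. It has eigenvalue $\min(1,\lambda/\sigma_1)$ on the $a$-dimensional space of matrices $wv_1^\top$ with $w$ orthogonal to the columns of $Y$.

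As $t\to\infty$, the sum of these two eigenspaces converges to $V_0$. The remaining eigenvalues tend to zero, by (2). The compression of $\Sigma$ to $V_0$ is the identity. So the limiting tuning rule $\lambda_\infty(x)$ and the law of $x$ are the same as for $H=\Sigma=I$.

The only change is that $\langle\zeta,P\rangle$ is now correlated with $x$. This adds to (12) the term
$$-2\,\mathbb E[\lambda_\infty(x)\langle\zeta,P\rangle]=-2\varepsilon\sqrt{r-1}\;\mathbb E[\lambda_\infty(x)\langle\zeta,e\rangle].$$
Outside a fixed ball, $\lambda_\infty(x)=a/(r\|x\|)$. Hence $\mathbb E[\lambda_\infty(x)\langle\zeta,e\rangle]\sim-a/(rs^2)$ as $s\to\infty$. The limiting excess risk is therefore asymptotic to
$$\frac{a\,\big(2-a+2\varepsilon\sqrt{r-1}\big)}{rs^2},$$
which is positive. ∎

## E From SURE to cross-validation

### E.1 Proof of Lemma 5

**Step 1 (Preliminary observations).** Assumption 2 implies that, in probability and uniformly over bounded sets of $\theta$,
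$$\nabla^2L_n(\theta)\to H,\qquad\max_i\|\sqrt n\,\nabla l_i(\theta)+X_i\|\to0.$$
It also implies that $\max_i\|X_i\|/\sqrt n\to0$ and $n^{-1}\sum_iX_i\otimes X_i\to H$ in probability, and that $-\nabla L_n(\theta_0)\to^dN(0,H)$.

By convexity, $\hat\theta_n\to^dY$. Moreover, the sublevel sets of $L_n$ and of all $L_n-l_i$ through the point $0$ lie in a common ball of radius $O_p(1)$. So all estimators in Definition 5 are $O_p(1)$, uniformly in $i$ and $\lambda$.

**Step 2 (A common representation).** Put $\delta_i=H^{-1}X_i/\sqrt n$. We claim that
$$\hat\theta_n^\lambda=(\mathrm{id}-\Pi_\lambda)(y_\lambda),\qquad
\hat\theta_n^{\lambda,-i}=(\mathrm{id}-\Pi_\lambda)(y_\lambda-\delta_i+e_{i\lambda}),$$
where, uniformly in $i$ and $\lambda$,
$$y_\lambda=\hat\theta_n+o_p(1),\qquad\|e_{i\lambda}\|=o_p(n^{-1/2})\,(1+\|X_i\|).$$

For the thresholded estimator, take $y_\lambda=\hat\theta_n$. The claim follows from the first-order condition $\nabla L_n=\nabla l_i$ at the unregularized leave-one-out estimator.

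For the penalized estimator, let $\Phi(\theta)=\theta-\nabla L_n(\theta)$. Since $H=I$, this map is $o_p(1)$-Lipschitz on bounded sets, and it fixes $\hat\theta_n$. The first-order conditions say that $\hat\theta_n^\lambda$ and $\hat\theta_n^{\lambda,-i}$ are the images under $\mathrm{id}-\Pi_\lambda$ of
$$y_\lambda=\Phi(\hat\theta_n^\lambda)\quad\text{and}\quad\Phi(\hat\theta_n^{\lambda,-i})+\nabla l_i(\hat\theta_n^{\lambda,-i}).$$
The difference of these two points is $\nabla l_i(\hat\theta_n^{\lambda,-i})$, plus an error of norm $o_p(1)\|\hat\theta_n^{\lambda,-i}-\hat\theta_n^\lambda\|$. Since $\mathrm{id}-\Pi_\lambda$ is 1-Lipschitz, the claim follows.

**Step 3 (Expansion of CV).** Expand $L_n(\hat\theta_n^\lambda)$ around $\hat\theta_n$. Apply the mean value theorem to each difference $l_i(\hat\theta_n^{\lambda,-i})-l_i(\hat\theta_n^\lambda)$. By Steps 1 and 2, uniformly in $\lambda$,
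$$2CV_n(\lambda)=K_n+\|\Pi_\lambda(\hat\theta_n)\|_H^2-\frac2{\sqrt n}\sum_i\big\langle X_i,\ \Pi_\lambda(y_\lambda)-\Pi_\lambda(y_\lambda-\delta_i)\big\rangle+o_p(1),\tag{13}$$
where $K_n$ does not depend on $\lambda$.

Pass to a subsequence along which $(\hat\theta_n,\hat\theta_n^*)$ converges in distribution, jointly with all the remainders above. By Skorokhod's representation, it suffices to consider a deterministic sequence of samples along which the remainders vanish and $\hat\theta_n$ converges to a generic point $y$. In what follows, $\sigma_j$, $E_j$, $T$ and $Q$ are evaluated at $y$.

Near $y$, the singular values and the frame are smooth, and
$$\nabla\Pi_\lambda=\sum_j\min(\sigma_j,\lambda)\nabla E_j+\sum_j\mathbf 1\{\sigma_j\le\lambda\}\,\frac{E_j\otimes E_j}{c_j}.$$
The first sum is continuous in the argument, uniformly in $\lambda$, and has trace $T(\lambda)-N(\lambda)$. Integrate this formula along the segments in (13). Uniformly in $\lambda$, we obtain
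$$2CV_n(\lambda)-K_n=Q(\lambda)+2\sum_j\big[\mathbf 1\{\sigma_j\le\lambda\}-\tau_{nj}(\lambda)\big]+o(1),\tag{14}$$
where
$$\tau_{nj}(\lambda)=\frac1{nc_j}\sum_i t_{ij}(\lambda)\,\langle X_i,E_j\rangle\langle H^{-1}X_i,E_j\rangle.$$
Here $t_{ij}(\lambda)\in[0,1]$ is the fraction of the $i$th segment on which the $j$th singular value is at most $\lambda$.

All segments shrink to $y$. Hence $\tau_{nj}(\lambda)\to\mathbf 1\{\sigma_j\le\lambda\}$, uniformly outside any neighborhood of $\sigma_j$. For all $\lambda$, the Cauchy–Schwarz inequality gives
$$|\tau_{nj}(\lambda)|\le\frac{\|E_j\|_H\|E_j\|_{H^{-1}}}{c_j}+o(1)\le\sqrt\kappa+o(1).$$

**Step 4 (Limits of the minimizers).** Evaluate (14) at fixed points other than the $\sigma_j$. Since $Q$ is right-continuous, this gives
$$\limsup_n\,\big(2CV_n(\lambda_n^*)-K_n\big)\le-G.$$
Let $\lambda\in[0,\infty]$ be a limit point of $\lambda_n^*$. If $\lambda$ is not one of $\sigma_1,\dots,\sigma_r$, then (14) gives $Q(\lambda)\le-G$. If $\lambda=\sigma_j$, it gives $Q(\sigma_j)+2-2\sqrt\kappa\le-G$.

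In both cases $\min(\lambda,\sigma_r)\in\mathcal C(y)$. By Step 2, $\hat\theta_n^*\to y-\Pi_\lambda(y)$ along the corresponding subsequence. ∎

### E.2 Proof of Corollary 2

Let $\ell^+(Y)$ and $\ell^-(Y)$ be the largest and smallest values of $\|\hat\theta^\lambda-\theta_0\|_H^2$ over the finite set $\mathcal C(Y)$. For the given $\theta_0$, each is the loss of a tuning rule. Lemma 5 and the locally uniform convergence of $\ell_n$ give
$$\mathbb E\min\{\ell^-,M\}\le\liminf_n\mathbb E\min\{\ell_n(\hat\theta_n^*),M\},\qquad
\limsup_n\mathbb E\min\{\ell_n(\hat\theta_n^*),M\}\le\mathbb E\,\ell^+.$$
Theorem 1 bounds $\mathbb E\,\ell^+$, which proves item 1.

If $H=I$, we may take $\kappa=1$, and then every tuning rule is exact. At the parameter given by Theorem 2, we have $\mathbb E\,\ell^->p$. By monotone convergence, item 2 holds for large $M$. ∎
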